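# $\mathcal H_2$-Gain-Scheduling Synthesis with Independent Concave Full Block Scalings: Convex for Two, Undecidable for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lifting approach to $\mathcal H_2$-gain-scheduling uses the same full block scaling in both analysis inequalities. We ask what happens if each inequality has its own scaling. We consider polytopic parameters, constant Lyapunov matrices, constant concave or lifted passive scalings, and structured controllers of free order and scheduling size. For one performance output, and hence two scalings, synthesis is equivalent to a one-parameter family of linear matrix inequalities, and we construct the controller explicitly. The certified bound can be smaller than that for a common scaling by an arbitrarily large factor. For two performance outputs, and hence three scalings, the existence of a controller with such a certificate is undecidable, even for first-order plants with two scalar parameters.

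## 1. Introduction

The scaling approach to gain-scheduling goes back to Packard (1994) and Apkarian and Gahinet (1995), and was extended to full block scalings by Scherer (2000). If performance is expressed by one matrix inequality, eliminating the controller leads to linear matrix inequalities (LMIs). An $\mathcal H_2$-bound, however, requires two inequalities, and each further performance output adds another.

Rösinger and Scherer (2020) convexify the $\mathcal H_2$-problem for full block scalings by lifting it to a passivity framework. Rösinger and Scherer (2023) extend this to nested systems and multiple objectives, and identify the two coupled inequalities as the obstacle to elimination. In both papers the controller transformation depends on a factorization of the scaling, and the two $\mathcal H_2$-inequalities share this scaling. The discrete-time conditions of Wu (2026) share a $D$-scaling as well. Apkarian et al. (2000) admit different scalings in discrete time, but couple them through slack variables and obtain sufficient conditions.

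Nothing in the analysis requires the scalings to coincide. We therefore ask what sharing costs, and whether synthesis can still be solved exactly without it. For the setting of Rösinger and Scherer (2020), our answers are as follows.

- With two independent scalings, synthesis is equivalent to LMIs depending on one parameter $t\in[0,1]$ (Theorem 6). The optimal bound is the limit of a sequence of finite semidefinite programs. The controller has the order of the plant and is scheduled by copies of the plant's block and its transpose.
- With three independent scalings, no algorithm decides solvability (Theorem 9). In particular, no finite LMI test computable from the plant data is exact.
- Sharing can inflate the optimal bound by an arbitrarily large factor, even if the two scalings are only required to be proportional (Proposition 13).

We build on three known ideas. First, scalings become lossless for noncommuting parameters; see Ball et al. (2014) for $D$-scalings and Helton et al. (2012) for the related convex Positivstellensatz. Second, our elimination lemma for two inequalities rests on a Kalman–Yakubovich–Popov (KYP) argument. It is related to Ando's theorem, for which Farenick et al. (2013) found a similar contrast: the one-variable version holds in every unital $C^*$-algebra, while the multivariable version does not. Third, undecidability results for traces are due to Slofstra (2020) and Mehta et al. (2023). The new step in Theorem 9 is to show that three scalings force the dual variable of the synthesis problem to be a trace.

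**Outline.** Section 2 states the problem and Section 3 develops the design tools. Sections 4 and 5 treat two and three scalings, and Section 6 contains the example. Two proofs are given in the appendices.

**Notation.** We write $\operatorname{He}(M)=M+M^T$ and $(*)^TPM=M^TPM$. Blocks determined by symmetry are denoted by $*$, and unconstrained blocks by $\star$. The symbol $\operatorname{col}$ stacks its arguments, and $T$ also denotes adjoints on real Hilbert spaces.

## 2. Problem formulation

### 2.1 Structured plant and controller representations

Let $\mathbf V=\operatorname{Co}\{\Delta_1,\dots,\Delta_N\}\subset\mathbb R^{\hat u\times\hat v}$ contain $0$, and let $\Delta$ be any continuous curve in $\mathbf V$. The plant has order $n$, performance outputs $z_{p,1},\dots,z_{p,q}$, and the linear fractional representation (LFR)

$$
\begin{pmatrix}\dot x\\ z\\ z_{p,k}\\ y\end{pmatrix}=
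\begin{pmatrix}A_{11}&A_{12}&B_1^p&B_1\\ A_{21}&A_{22}&B_2^p&B_2\\ C_1^k&C_2^k&0&D_1^k\\ C_1&C_2&D_2&0\end{pmatrix}
\begin{pmatrix}x\\ w\\ w_p\\ u\end{pmatrix},\qquad w=\Delta z. \tag{1}
$$

The channel $w\to z$ splits into two parts, one of which may be void, such that all $\Delta_i$ are block-diagonal and

$$
A_{22}=\begin{pmatrix}\star&0\\ \star&\star\end{pmatrix},\qquad B_2^p=\begin{pmatrix}0\\ \star\end{pmatrix},\qquad C_2^k=\begin{pmatrix}\star&0\end{pmatrix}.
$$

Controllers have the form

$$
\begin{pmatrix}\dot x_c\\ z_{c,1}\\ z_{c,2}\\ u\end{pmatrix}=
\begin{pmatrix}\star&\star&\star&\star\\ \star&\star&0&0\\ \star&\star&\star&\star\\ \star&\star&0&0\end{pmatrix}
\begin{pmatrix}x_c\\ w_{c,1}\\ w_{c,2}\\ y\end{pmatrix},\qquad w_c=\Delta_c(\Delta)z_c, \tag{2}
$$

where $\Delta_c:\mathbf V\to\mathbb R^{r^c\times r^c}$ is lower block-triangular with square diagonal blocks. The order $n^c$, the size $r^c$ and the function $\Delta_c$ are free. For $q=1$, these are the structures of Rösinger and Scherer (2020). They make the closed-loop feedthrough from $w_p$ to $z_{p,k}$ vanish.

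### 2.2 Analysis conditions with independent scalings

For a set $\boldsymbol\Theta$ of matrices, the *concave full block scalings* are

$$
\mathbf S(\boldsymbol\Theta):=\Big\{P=P^T\ \Big|\ (*)^TP\begin{pmatrix}I\\0\end{pmatrix}\prec0,\ \ (*)^TP\begin{pmatrix}\Theta\\ I\end{pmatrix}\succ0\ \text{ for all }\Theta\in\boldsymbol\Theta\Big\}.
$$

By concavity, this class depends only on the convex hull of $\boldsymbol\Theta$. Let $\hat{\mathbf P}_F$ consist of those elements of $\mathbf S(\{\operatorname{diag}(V,\Delta_c(V)):V\in\mathbf V\})$ whose right lower block is positive definite.

Put $x_e=\operatorname{col}(x,x_c)$, $w_e=\operatorname{col}(w,w_c)$ and $z_e=\operatorname{col}(z,z_c)$. With the scheduling channels open, all signals are linear functions of $(x_e,w_e,w_p)$. Define

$$
\varphi_0:=2x_e^T\mathcal X\dot x_e-\gamma\|w_p\|^2,\qquad
\varphi_k:=z_{p,k}^TZ_k^{-1}z_{p,k}-x_e^T\mathcal Xx_e\quad(k\ge1).
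$$

Here $\varphi_0$ is a quadratic form in $s=(x_e,w_e,w_p)$. For $k\ge1$ we set $w_p=0$ and $s=(x_e,w_e)$.

**Problem 1.** Given $\gamma>0$, find a controller (2), matrices $\mathcal X\succ0$ and $Z_k\succ0$ with $\operatorname{tr}(Z_k)<1$, and $\mathcal P_0,\dots,\mathcal P_q\in\hat{\mathbf P}_F$ such that

$$
\varphi_k(s)+(*)^T\mathcal P_k\operatorname{col}(w_e,z_e)<0\quad\text{for all }s\ne0,\quad k=0,\dots,q. \tag{3}
$$

Each scaling term is nonnegative along closed-loop trajectories. Hence (3) implies well-posedness, exponential stability and the bound $\gamma$ on the squared $\mathcal H_2$-norm of each channel $w_p\to z_{p,k}$, just as for a common scaling (Scherer, 2000).

*Lifting* a channel $w=\Theta z$ introduces a new input $v$. The lifted channel has input $\operatorname{col}(w,v)$, output $\operatorname{col}(w,2z-v)$ and block

$$
\Delta_l(\Theta):=\begin{pmatrix}-I&2\Theta\\0&I\end{pmatrix}.
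$$

In the *lifted version* of Problem 1, the plant channel is lifted and the scalings in (3) are replaced by $\left(\begin{smallmatrix}0&\mathcal P_k\\ \mathcal P_k&0\end{smallmatrix}\right)$, where $\mathcal P_k$ is symmetric and

$$
\operatorname{He}\big[\mathcal P_k\operatorname{diag}(\Delta_l(V),\Delta_c(V))\big]\succ0\quad\text{for all }V\in\mathbf V. \tag{4}
$$

Rösinger and Scherer (2020) solve this version for $q=1$ under the constraint $\mathcal P_0=\mathcal P_1$.

## 3. Design procedure

We first remove the scalings by passing to noncommuting parameters. We then transform and eliminate the controller, and finally reintroduce scalings.

### 3.1 Operator weights

A *weight* is a tuple $E=(E_1,\dots,E_N)$ of positive semidefinite operators on a separable real Hilbert space $H$ with $\sum_iE_i=I$. For matrices $\Theta_1,\dots,\Theta_N$, let

$$
\Theta_E:=\sum_i\Theta_i\otimes E_i .
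$$

A real matrix $M$ acts on $H$-valued signals as $M\otimes I$, and quadratic forms are extended accordingly.

Let $\mathfrak A$ be the completion of the real noncommutative polynomials in $E_1,\dots,E_N$ with respect to $\|g\|=\sup_E\|g(E)\|$. For a symmetric matrix $F$ over $\mathfrak A$, the inequality $F\prec0$ means that $F(E)\preceq-\varepsilon I$ for some $\varepsilon>0$ and all weights.

**Lemma 2.** Let $\varphi$ be a quadratic form and let $w,z,c$ be linear functions of $s\in\mathbb R^d$. The following are equivalent.

(a) Some $P\in\mathbf S(\{\Theta_1,\dots,\Theta_N\})$ satisfies $\varphi(s)+(*)^TP\operatorname{col}(w,z)<0$ for all $s\ne0$ with $c=0$.

(b) There exist $\varepsilon,\sigma>0$ such that, for all weights and all $s\in H^d$,
$$\varphi(s)\le-\varepsilon\|s\|^2+\sigma\|c\|^2+\sigma\|w-\Theta_Ez\|^2 .$$

(c) For all weights with $\dim H<\infty$, we have $\varphi(s)<0$ whenever $s\ne0$, $c=0$ and $w=\Theta_Ez$.

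*Proof.* (a)⇒(b). By Finsler's lemma,
$$\varphi(s)+(*)^TP\operatorname{col}(w,z)\le-2\varepsilon\|s\|^2+\sigma\|c\|^2$$
for some $\varepsilon,\sigma>0$, and this extends to $H^d$. If $Q\prec0$ is the left upper block of $P$, then

$$
(*)^TP\begin{pmatrix}\Theta_E\\ I\end{pmatrix}=\sum_i\Big[(*)^TP\begin{pmatrix}\Theta_i\\ I\end{pmatrix}\Big]\otimes E_i-\sum_i(*)^T(Q\otimes E_i)(\Theta_i\otimes I-\Theta_E)\succeq0 .
$$

Since $\Theta_E$ is uniformly bounded, the scaling term is at least $-\mathrm{const}\cdot\|s\|\,\|w-\Theta_Ez\|$. Enlarging $\sigma$ gives (b).

(b)⇒(c) is immediate.

(c)⇒(a). After restricting to $\{c=0\}$, we can omit $c$. Write $\varphi(s)=s^T\Phi s$ and $\operatorname{col}(w,z)=Os$. If (a) fails, separation gives $\Sigma,\Sigma_0,\dots,\Sigma_N\succeq0$, not all zero, with $\operatorname{tr}(\Phi\Sigma)\ge0$ and

$$
O\Sigma O^T+\begin{pmatrix}\Sigma_0&0\\0&0\end{pmatrix}=\sum_{i=1}^N\begin{pmatrix}\Theta_i\\ I\end{pmatrix}\Sigma_i\begin{pmatrix}\Theta_i\\ I\end{pmatrix}^T. \tag{5}
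$$

Here $\Sigma\neq0$, since otherwise (5) forces all other matrices to vanish. Factorize $\Sigma=ss^T$ and $\Sigma_i=G_iG_i^T$ for $i\ge1$. Regard the rows of $s$ as elements of a Euclidean space $H$, and put $\operatorname{col}(w,z)=Os$ and $G=(G_1\ \cdots\ G_N)$.

Recall that $RR^T\preceq SS^T$ implies $R=SK$ for a contraction $K$. Thus (5) gives a contraction $K=\operatorname{col}(K_1,\dots,K_N)$ with
$$w=\sum_i\Theta_iG_iK_i,\qquad z=GK .$$
The right lower block of (5) reads $zz^T=GG^T$, so $G(I-KK^T)=0$. Therefore $G_i=zK_i^T$ and $z(I-K^TK)=0$. Set $E_i=K_i^TK_i$ and add $I-K^TK$ to $E_1$. This is a weight with $w=\Theta_Ez$, while $\varphi(s)=\operatorname{tr}(\Phi\Sigma)\ge0$. This contradicts (c). ∎

**Corollary 3.** For a real matrix $D$, the following are equivalent:

- some $P\in\mathbf S(\{\Theta_1,\dots,\Theta_N\})$ satisfies $(*)^TP\operatorname{col}(I,D)\prec0$;
- $I-\Theta_ED$ is invertible for all finite-dimensional weights;
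- $I-\Theta_ED$ is invertible over $\mathfrak A$.

*Proof.* Apply Lemma 2 with $\varphi=0$, $s=w$ and $z=Dw$. The first two statements are then equivalent to $R=I-\Theta_ED$ being bounded below, uniformly in $E$. The weights on $H$ form a convex set containing $(I,0,\dots,0)$, where $R$ is a constant square matrix and hence invertible. By the method of continuity, $R$ is invertible for every weight. A Neumann series for $(R^TR)^{-1}$ shows that $R^{-1}=(R^TR)^{-1}R^T$ has entries in $\mathfrak A$. The converse is clear. ∎

A matrix over $\mathfrak A$ is called *rational* if it is built from real matrices and $\Delta_E$ by finitely many sums, products, concatenations, adjoints and inversions over $\mathfrak A$. By the usual LFR formulas (Zhou et al., 1996, Ch. 10), it has an LFR that is well-posed for every weight and whose block consists of copies of $\Delta_E$ and $\Delta_E^T$, one per occurrence. The inversion formula applies because $0\in\mathbf V$, so that $\Delta_E=0$ for some scalar weight.

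### 3.2 Synthesis inequalities without scalings

Call the plant *well-posed over $\mathfrak A$* if $I-\Delta_EA_{22}$ is invertible over $\mathfrak A$. By Corollary 3, its two diagonal blocks are then invertible as well. Closing (1) with $w=\Delta_Ez$ therefore gives

$$
\dot x=Ax+B^pw_p+Bu,\qquad z_{p,k}=C^kx+D^ku,\qquad y=Cx+D^yw_p+Du
$$

with rational coefficients. For real symmetric $X,Y,Z_k$ and matrices $L,M$ over $\mathfrak A$, consider

$$
\begin{pmatrix}\operatorname{He}(XA+LC)&XB^p+LD^y\\ *&-\gamma I\end{pmatrix}\prec0, \tag{6a}
$$

$$
\begin{pmatrix}\operatorname{He}(AY+BM)&B^p\\ *&-\gamma I\end{pmatrix}\prec0, \tag{6b}
$$

$$
\begin{pmatrix}-Y&-I&*\\ -I&-X&*\\ C^kY+D^kM&C^k&-Z_k\end{pmatrix}\prec0,\quad \operatorname{tr}(Z_k)<1,\quad k=1,\dots,q. \tag{6c}
$$

**Proposition 4.**

(i) If Problem 1 is solvable, so is its lifted version.

(ii) If the lifted version is solvable, then the plant is well-posed over $\mathfrak A$ and (6) is feasible.

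(iii) If the plant is well-posed over $\mathfrak A$ and (6) holds with rational $L,M$, then Problem 1 has a solution with $n^c=n$ and
$$\Delta_c(V)=\operatorname{diag}(V,V^T,\dots,V,V^T).\tag{7}$$

The proof is given in Appendix A.

### 3.3 Elimination for two inequalities

For $q=1$, the variable $M$ occurs in exactly two inequalities. It can be eliminated at the price of one scalar parameter.

**Lemma 5.** Let $F_k=F_k^T$, $U_k$, $W_k$ be matrices over $\mathfrak A$ for $k=1,2$, and put

$$
F:=\operatorname{diag}(F_1,F_2),\qquad
\Lambda_t:=\begin{pmatrix}tW_1&-(1-t)W_2\\ (1-t)U_1&tU_2\end{pmatrix}.
$$

There exists $M$ over $\mathfrak A$ with

$$
F_k+\operatorname{He}(U_k^TMW_k)\prec0,\qquad k=1,2, \tag{8}
$$

if and only if, for each $t\in[0,1]$, there is some $\sigma>0$ with

$$
F\prec\sigma\Lambda_t^T\Lambda_t. \tag{9}
$$

For rational data, $M$ can be chosen rational.

For constant matrices, (9) says that $F$ is negative definite on $\ker\Lambda_t$. The endpoints $t=0,1$ give the four classical projection conditions for the two separate inequalities (Gahinet and Apkarian, 1994). The interior points express that the solution is common.

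*Proof. Necessity.* For $v=\operatorname{col}(v_1,v_2)$, write $\Lambda_tv=\operatorname{col}(r_1,r_2)$. Expansion shows that

$$
\sum_k\langle U_kv_k,MW_kv_k\rangle=\langle r_2,M(W_1v_1+W_2v_2)\rangle+\langle U_1v_1-U_2v_2,Mr_1\rangle .
$$

The right-hand side is bounded in modulus by $\mathrm{const}\cdot\|v\|\,\|\Lambda_tv\|$. Hence (8) implies (9).

*Sufficiency.* By compactness, there are $\varepsilon,\sigma>0$ with $F+2\varepsilon I\preceq\sigma\Lambda_t^T\Lambda_t$ for all $t\in[0,1]$. Define

$$
R_\pm:=\begin{pmatrix}W_1&\pm W_2\\ \pm U_1&U_2\end{pmatrix},\qquad \kappa:=\frac{4\sigma\|R_+\|^2+\|F\|}{\varepsilon}.
$$

**Step 1** (*A frequency-domain inequality*). For $\theta\in[0,\pi/2]$ and $t=\sin\theta/(\sin\theta+\cos\theta)$, we have

$$
R_--e^{2\mathrm i\theta}R_+=-2e^{\mathrm i\theta}(\sin\theta+\cos\theta)\operatorname{diag}(\mathrm iI,I)\,\Lambda_t\operatorname{diag}(I,\mathrm iI).
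$$

The scalar factor has modulus at least one, and $F$ is block-diagonal. Using complex conjugation for the lower half circle, we obtain

$$
F+2\varepsilon I\preceq\sigma(R_--\lambda R_+)^*(R_--\lambda R_+)\quad\text{for all }|\lambda|=1. \tag{10}
$$

**Step 2** (*A storage function*). Let $T_\ell$ be the block-tridiagonal Toeplitz matrix of the form

$$
\sigma\sum_{j=0}^{\ell}\|R_-v^j-R_+v^{j+1}\|^2-\sum_{j=1}^{\ell}\langle v^j,(F+\varepsilon I)v^j\rangle,\qquad v^0=v^{\ell+1}=0 .
$$

Parseval's identity and (10) give $T_\ell\succeq\varepsilon I$. Since $\|R_-\|=\|R_+\|$, we also have $T_\ell\preceq\kappa\varepsilon I$. Thus $T_\ell$ is invertible over $\mathfrak A$. Let $S_\ell$ be the first diagonal block of $T_\ell^{-1}$, and put $\Pi_\ell:=-\sigma I+\sigma^2R_+S_\ell R_+^T$. Completion of squares shows that $\langle p,\Pi_\ell p\rangle$ is the maximum over $v^1,\dots,v^\ell$ of

$$
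-\sigma\|p-R_+v^1\|^2+\sum_{j=1}^{\ell}\Big(\langle v^j,(F+\varepsilon I)v^j\rangle-\sigma\|R_-v^j-R_+v^{j+1}\|^2\Big).
$$

Choosing $p=R_+v$ and $v^1=v$ in the formula for $\Pi_{\ell+1}$ gives

$$
F+\varepsilon I+R_-^T\Pi_\ell R_-\preceq R_+^T\Pi_{\ell+1}R_+. \tag{11}
$$

**Step 3** (*Formula for $M$*). Expand
$$T_\ell^{-1}=\frac1{\kappa\varepsilon}\sum_{m\ge0}\Big(I-\frac{T_\ell}{\kappa\varepsilon}\Big)^m .$$
By tridiagonality, the terms with $m<2\ell$ have the same first diagonal block for $\ell$ and $\ell+1$. Hence $\|S_{\ell+1}-S_\ell\|\le2\varepsilon^{-1}e^{-2\ell/\kappa}$. For $\ell\ge\kappa\ln\kappa$, this yields
$$\|R_+^T(\Pi_{\ell+1}-\Pi_\ell)R_+\|\le\varepsilon/8 .$$
Therefore (11) implies $F+R_-^T\Pi_\ell R_--R_+^T\Pi_\ell R_+\prec0$. The two diagonal blocks of this inequality are exactly (8), with $M$ equal to $-2$ times the left lower block of $\Pi_\ell$:

$$
M=-2\sigma^2\begin{pmatrix}U_1&U_2\end{pmatrix}S_\ell\begin{pmatrix}W_1&W_2\end{pmatrix}^T. \tag{12}
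$$

This matrix is rational if the data are. ∎

## 4. Synthesis for two scalings

Let $q=1$. The synthesis variables are real symmetric matrices $X,Y,Z$, two scalings $P_0,P_1\in\mathbf S(\mathbf V)$, and a family

$$
\tilde P_t\in\tilde{\mathbf S}:=\mathbf S\big(\{\operatorname{diag}(V^T,V^T):V\in\mathbf V\}\big),\qquad t\in[0,1].
$$

Both scaling classes are described by finitely many LMIs.

The dual condition involves two copies of the transposed plant. Let $G$ consist of the first three block rows of the matrix in (1). For $s=\operatorname{col}(\xi_1,\eta_1,\xi_2,\eta_2,\zeta,\omega_1,\omega_2)$, define

$$
\operatorname{col}(x_1',w_1',p_1',u_1'):=G^T\operatorname{col}(\xi_1,\omega_1,0),\qquad
\operatorname{col}(x_2',w_2',p_2',u_2'):=G^T\operatorname{col}(0,\omega_2,\zeta),
$$

partitioned as $(x,w,w_p,u)$. Further, let

$$
\psi(s):=2\xi_1^TYx_1'+2\eta_1^Tp_1'-\gamma\|\eta_1\|^2+2(Y\xi_2+\eta_2)^Tx_2'-\zeta^TZ\zeta-(*)^T\begin{pmatrix}Y&I\\ I&X\end{pmatrix}\begin{pmatrix}\xi_2\\ \eta_2\end{pmatrix},
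$$

$$
\mathcal N_ts:=\operatorname{col}\big(t\xi_1-(1-t)\xi_2,\ (1-t)u_1'+tu_2'\big).
$$

**Theorem 6.** Let $q=1$ and $\gamma>0$. Problem 1 is solvable if and only if its lifted version is solvable. This holds if and only if there exist variables as above with $\operatorname{tr}(Z)<1$ such that

$$
(*)^TP_0\operatorname{col}(I,A_{22})\prec0, \tag{13a}
$$

$$
2x^TX\dot x-\gamma\|w_p\|^2+(*)^TP_1\operatorname{col}(w,z)<0 \tag{13b}
$$

for all $(x,w,w_p)\ne0$ which give $y=0$ in (1) with $u=0$ and the scheduling channel open, and

$$
\psi(s)+(*)^T\tilde P_t\operatorname{col}(\omega_1,\omega_2,w_1',w_2')<0 \tag{13c}
$$

for all $t\in[0,1]$ and all nonzero $s\in\ker\mathcal N_t$. In this case, Problem 1 has a solution of order $n$ with the scheduling function (7).

*Proof.* By Corollary 3, (13a) is feasible if and only if the plant is well-posed over $\mathfrak A$. Assume this, and fix $X,Y$ and $Z=Z_1$.

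**Step 1** (*Elimination of $L$*). Let $F_1$ be the matrix in (6a) for $L=0$. Apply Lemma 5 with $U_1=(I\ \ 0)$, $W_1=(C\ \ D^y)$, $F_2=-1$, $U_2=0$ and $W_2=0$. For $t<1$, condition (9) is automatic because $\gamma>0$. For $t=1$, it reads $F_1\prec\sigma W_1^TW_1$.

Now consider Lemma 2 for the data in (13b), with $c=y$. The last inequality follows from statement (b) and implies statement (c). Thus (6a) is solvable, and then also by a rational $L$, if and only if (13b) holds for some $P_1$.

**Step 2** (*Elimination of $M$*). Let $F_1,F_2$ be the matrices in (6b), (6c) for $M=0$. These inequalities take the form (8) with

$$
U_1=(B^T\ \ 0),\quad W_1=(I\ \ 0),\quad U_2=(0\ \ 0\ \ (D^1)^T),\quad W_2=(I\ \ 0\ \ 0).
$$

By well-posedness, the equations $\omega_j=\Delta_E^Tw_j'$ determine $\omega_1,\omega_2$ uniquely from $v=\operatorname{col}(\xi_1,\eta_1,\xi_2,\eta_2,\zeta)$. They lead to

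$$
x_1'=A^T\xi_1,\quad p_1'=(B^p)^T\xi_1,\quad u_1'=B^T\xi_1,\quad x_2'=(C^1)^T\zeta,\quad u_2'=(D^1)^T\zeta .
$$

Hence $\psi(s)=\langle v,Fv\rangle$ and $\mathcal N_ts=\Lambda_tv$. As in Step 1, Lemma 2 with $c=\mathcal N_ts$ shows, for each $t$, that (9) holds for some $\sigma$ if and only if (13c) holds for some $\tilde P_t$. By Lemma 5, feasibility of (13c) is therefore equivalent to solvability of (6b) and (6c), and $M$ can be chosen rational.

Proposition 4 now gives all assertions. ∎

The inequalities (13) are affine in all variables and in $\gamma$. To obtain finitely many constraints, let $\Psi(\tilde P)$ be the matrix of the form in (13c) with scaling $\tilde P$. For $m\in\mathbb N$, replace (13c) by

$$
\Psi(\tilde P^j)+\operatorname{He}(\Omega_j\mathcal N_t)\prec0\quad\text{for }t\in\Big\{\frac{j-1}m,\frac jm\Big\},\quad j=1,\dots,m, \tag{14}
$$

with $\tilde P^j\in\tilde{\mathbf S}$ and free matrices $\Omega_j$.

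**Corollary 7.** Let $q=1$. If the resulting finite system of LMIs is feasible for some $m$, then Problem 1 is solvable. Conversely, solvability implies feasibility for all sufficiently large $m$. The infimal values of $\gamma$ thus converge to that of Problem 1. Moreover, solvability is decidable for data in $\mathbb Q$.

*Proof.* Since $\mathcal N_t$ is affine in $t$, (14) extends to the whole $j$-th interval and implies (13c). Conversely, Finsler's lemma gives, for each $t$, a pair $(\tilde P,\Omega)$ which satisfies the inequality in (14) on a neighborhood of $t$. It suffices to take $1/m$ below a Lebesgue number of this cover. Finally, feasibility of (13) is a first-order sentence over the reals, and such sentences are decidable (Tarski, 1951). ∎

**Remark 8.** The controller is given by (12) and (A.2). These formulas contain $O(\ell)$ occurrences of the plant matrices. Hence $r^c=O(\kappa\ln\kappa)\,(\hat u+\hat v)$, where $\kappa$ is the larger of the two numbers arising in the applications of Lemma 5. Unlike the bound $2(\hat u+\hat v)$ for a common scaling, this estimate depends on the feasibility margin.

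## 5. Undecidability for three scalings

**Theorem 9.** Let $q=2$ and $\gamma=1$. No algorithm decides, for plants (1) with entries in $\mathbb Q$, whether Problem 1 is solvable. This remains true for $n=1$, scalar performance outputs, $y=x$, and

$$
\mathbf V=\{\operatorname{diag}(\delta_1I,\delta_2I):\ \delta_1,\delta_2\ge0,\ \delta_1+\delta_2\le1\},
$$

where the sizes of the identity blocks are part of the input. The same holds for the lifted version.

In this setting $N=3$ and $\Delta_E=\operatorname{diag}(I\otimes E_1,I\otimes E_2)$. Let $f=\sum_jr_j^Tr_j$, where the $r_j$ are finitely many polynomials in $E_1,E_2$ over $\mathbb Q$. Consider

$$
\dot x=\tfrac12(E_1^2+E_2^2-f)x+\sum_{k=1}^2\big(E_k^2u_k+E_kw_{p,k}\big),\qquad z_{p,k}=u_k,\qquad y=x. \tag{15}
$$

Realize each monomial by a chain of multiplications, keeping the order of its factors. Place all channels in the second part of $w\to z$. This gives a computable LFR (1) which is well-posed over $\mathfrak A$.

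A *trace* is a linear functional $\tau$ on $\mathfrak A$ with $\tau(1)=1$, $\tau(g^T)=\tau(g)$, $\tau(gh)=\tau(hg)$, and $\tau(g)\ge0$ for $g\succeq0$.

**Lemma 10.** For (15) and $\gamma=1$, either version of Problem 1 is solvable if and only if no trace satisfies $\tau(f)=0$.

*Proof.* With $M=\operatorname{col}(M_1,M_2)$, inequality (6b) is equivalent to

$$
(Y+1)(E_1^2+E_2^2)-Yf+\sum_k\operatorname{He}(E_k^2M_k)\prec0. \tag{16}
$$

*Necessity.* By Proposition 4, solvability implies (6). From (6c) we get $Y>0$ and $\|M_k\|\le\sqrt Y$. Every trace therefore satisfies

$$
\tau(\operatorname{He}(E_k^2M_k))=\tau(E_k\operatorname{He}(M_k)E_k)\ge-2\sqrt Y\,\tau(E_k^2).
$$

If $\tau(f)=0$, applying $\tau$ to (16) gives $(\sqrt Y-1)^2\,\tau(E_1^2+E_2^2)<0$, which is impossible.

*Sufficiency.* Suppose no trace annihilates $f$. We claim that there are $K_1,K_2\in\mathfrak A$ with

$$
f-\sum_k\operatorname{He}(E_k^2K_k)\succ0,\qquad\operatorname{He}(K_1)\succ0,\qquad\operatorname{He}(K_2)\succ0. \tag{17}
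$$

Otherwise, the Hahn–Banach theorem separates the affine set of these triples from the open cone of positive definite triples. This gives continuous positive functionals $\tau,\tau_1,\tau_2$ on the symmetric elements, not all zero. Extend them by zero on the skew-symmetric elements. Separation then yields

$$
\tau(f)\le0,\qquad\tau(E_k^2g)=\tau_k(g)\quad\text{for all }g\in\mathfrak A .
$$

Hence $\tau\ne0$ and $\tau(f)=0$, and we may normalize $\tau(1)=1$. Moreover,

$$
\tau(E_k^2g)=\tau_k(g)=\tau_k(g^T)=\tau(E_k^2g^T)=\tau(gE_k^2).
$$

The elements $h$ with $\tau(hg)=\tau(gh)$ for all $g$ form a closed unital subalgebra. It contains $E_k^2$ and, by polynomial approximation of the square root, also $E_k$ for $k=1,2$. It is therefore all of $\mathfrak A$. Thus $\tau$ is a trace, a contradiction.

By density, (17) holds with polynomials $K_k$. Choose $Y=1$ and $M_k=-1+\varepsilon K_k$. For small $\varepsilon\in(0,1)$, we have $\|M_k\|<1$. Since $f\succeq0$, the left-hand side of (16) satisfies

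$$
-f+\varepsilon\sum_k\operatorname{He}(E_k^2K_k)\preceq-\varepsilon\Big(f-\sum_k\operatorname{He}(E_k^2K_k)\Big)\prec0 .
$$

Taking $\|M_k\|^2<Z_k<1$ and $X$ large gives (6c). A sufficiently negative constant $L$ then gives (6a). Proposition 4 completes the proof. ∎

**Lemma 11.** From a finitely presented group $\mathsf G$ and a word $\omega$ in its generators, one can compute $f$ as above such that some trace annihilates $f$ if and only if $\omega\ne1$ in $\mathsf G$.

The proof in Appendix B adapts a construction from Slofstra (2020, Corollary 3.3).

*Proof of Theorem 9.* By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem (Rotman, 1995, Ch. 12). By Lemmas 10 and 11, the synthesis problem associated with $\omega$ is solvable exactly when $\omega=1$. ∎

**Corollary 12.** For the plants in Theorem 9, there is no computable function $\beta$ of the plant data such that every solvable instance of Problem 1 has a solution with $n^c+r^c\le\beta$.

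*Proof.* By concavity, $\Delta_c$ can be replaced by the affine interpolation of its three vertex values. For fixed dimensions, Problem 1 is thus a finite system of polynomial inequalities, and hence decidable. A computable bound would contradict Theorem 9. ∎

These results concern scaling certificates for a given LFR. They do not assert that the true $\mathcal H_2$-performance problem is undecidable.

## 6. An example

For $\alpha>0$ and $(\delta_1,\delta_2)\in[-1,1]^2$, consider

$$
\dot x=-\alpha x+\alpha w_1+w_p+u,\quad z=y=x,\quad z_p=\operatorname{col}(w_2,u),\quad w=\operatorname{col}(\delta_1,\delta_2)z .
$$

The whole channel belongs to the first part of the partition in (1).

**Proposition 13.** For every $\alpha>0$, Problem 1 is solvable for all $\gamma>2$. Suppose instead that its conditions hold with $\mathcal P_1=\mu\mathcal P_0$ for some $\mu>0$, where $\mathcal P_0$ need only be positive definite on the graphs of $\operatorname{diag}(V,\Delta_c(V))$. Then

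$$
\alpha<2\gamma+\frac3{2\mu}\qquad\text{and}\qquad\alpha<2\gamma+3\gamma^3 .
$$

*Proof.* Here $A=A^T\preceq0$ and $\|C^1\|\le1$. For $\gamma>2$, choose $1/(2\gamma)<Y<1/4$, $M=-Y$, and $Z=\nu I_2$ with $2Y<\nu<1/2$. Then (6) holds for large $X$ and a sufficiently negative constant $L$. This proves the first claim.

For the second claim, put $\chi=1/(\mathcal X^{-1})_{11}$ and fix $x_e=\chi\mathcal X^{-1}\operatorname{col}(1,0)$. Then $x=1$ and $x_e^T\mathcal X=(\chi\ \ 0)$. The form $p(s)=(*)^T\mathcal P_0\operatorname{col}(w_e,z_e)$ depends only on $s=(x_e,w_e)$. Maximizing over $w_p$ in (3) and using $Z\prec I$, we obtain, for all $w_e$,

$$
p(s)<2\chi(\alpha-\alpha w_1-u)-\chi^2/\gamma,\qquad \mu p(s)<\chi-w_2^2-u^2. \tag{18}
$$

Let $s(\delta_1,\delta_2)$ solve the scheduling loop for this $x_e$. At such points $p>0$, and hence $|u|<\sqrt\chi$.

For $s_\pm=s(\pm1,0)$, we have

$$
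p\Big(\frac{3s_+-s_-}2\Big)+3p\Big(\frac{s_++s_-}2\Big)=3p(s_+)+p(s_-)>0 .
$$

The first argument has $w_1=2$ and $|u|<2\sqrt\chi$. Thus (18) gives
$$2\alpha<3/\mu+4\sqrt\chi-\chi/\gamma\le3/\mu+4\gamma .$$

For $s_\pm=s(1,\pm1)$, we have
$$p\Big(\frac{s_++s_-}2\Big)+p\Big(\frac{s_+-s_-}2\Big)>0 .$$
By (18), the first term is less than $2\chi^{3/2}-\chi^2/\gamma\le\frac{27}{16}\gamma^3$. The second argument has $x_e=0$ and $w_2=1$, so the second term is less than $-1/\mu$ by (3). Hence $1/\mu<2\gamma^3$, which gives the remaining bound. ∎

Every lifted design of Rösinger and Scherer (2020) produces such a scaling with $\mu=1$, as shown in their Section 3.4. Its bound therefore exceeds $(2\alpha-3)/4$, while the optimum for independent scalings is at most $2$. Optimizing $\mu$ still leaves an unbounded gap.

## 7. Conclusion and outlook

For one $\mathcal H_2$-objective, convex synthesis does not require a common scaling, and dropping this constraint can reduce the certified bound by an arbitrarily large factor. With a second performance output, independent scalings make the exact problem undecidable. Any computable finite LMI test for this case must therefore be conservative.

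For two scalings, it remains open whether the number of intervals in (14) and the size $r^c$ can be bounded in terms of the problem dimensions alone. For three scalings, Theorem 9 does not settle whether the optimal bound can be approximated to a prescribed accuracy.

## Appendix A. Proof of Proposition 4

*Part (i).* We apply the argument of Rösinger and Scherer (2023, Lemma 1) to each inequality separately. Lift the whole channel $w_e=\Theta z_e$, where $\Theta=\operatorname{diag}(V,\Delta_c(V))$, and use $\mathcal P_k/2$ as the passive scaling. The new scaling term equals

$$
(*)^T\mathcal P_k\operatorname{col}(w_e,z_e)-(*)^T\mathcal P_k\operatorname{col}(0,v-z_e).
$$

Since the right lower block of $\mathcal P_k$ is positive definite, (3) remains strict. Moreover,

$$
\begin{pmatrix}a\\ b\end{pmatrix}^T\mathcal P_k\Delta_l(\Theta)\begin{pmatrix}a\\ b\end{pmatrix}
=(*)^T\mathcal P_k\begin{pmatrix}\Theta b\\ b\end{pmatrix}-(*)^T\mathcal P_k\begin{pmatrix}a-\Theta b\\ 0\end{pmatrix}>0
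$$

for $(a,b)\ne0$. Group the lifted signals by plant, first controller channel and second controller channel. This gives (4), and the lifted controller again has the structure (2).

*Part (ii).*

**Step 1** (*Removal of the scalings*). Put $\Theta_i=\operatorname{diag}(\Delta_i,\Delta_c(\Delta_i))$. Take $H$-valued signals with $w_e=\Theta_Ez_e$, and set $v=z$. The lifted signals then satisfy the loop equation for the block
$$\sum_i\operatorname{diag}(\Delta_l(\Delta_i),\Delta_c(\Delta_i))\otimes E_i .$$
By (4) and $E_i\succeq0$, all scaling terms are nonnegative. Hence $\varphi_k(s)\le-\varepsilon\|s\|^2$ for some $\varepsilon>0$ independent of $E$.

For $x_e=0$ and $w_p=0$, we have $\varphi_0=0$ and thus $w_e=0$. The matrix of the loop equation is therefore invertible for finite-dimensional weights. It is block-triangular in the ordering $(w_{c,1},w,w_{c,2})$. By Corollary 3, its three diagonal blocks are invertible over $\mathfrak A$.

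Thus the plant is well-posed over $\mathfrak A$, and the controller becomes $\dot x_c=A_cx_c+B_cy$, $u=C_cx_c$ with coefficients over $\mathfrak A$. For

$$
\mathcal A=\begin{pmatrix}A&BC_c\\ B_cC&A_c+B_cDC_c\end{pmatrix},\quad
\mathcal B=\begin{pmatrix}B^p\\ B_cD^y\end{pmatrix},\quad
\mathcal C^k=\begin{pmatrix}C^k&D^kC_c\end{pmatrix},
$$

the estimates on $\varphi_k$ give

$$
\begin{pmatrix}\operatorname{He}(\mathcal X\mathcal A)&\mathcal X\mathcal B\\ *&-\gamma I\end{pmatrix}\prec0,\qquad
\begin{pmatrix}-\mathcal X&*\\ \mathcal C^k&-Z_k\end{pmatrix}\prec0. \tag{A.1}
$$

**Step 2** (*Controller transformation*). We use the transformation of Scherer et al. (1997) and Masubuchi et al. (1998). After adding decoupled stable controller states and perturbing $\mathcal X$, we can assume that the left lower block $J$ of $\mathcal X^{-1}$ has full column rank. Let $\operatorname{col}(Y,J)$ and $\operatorname{col}(X,U)$ be the first block columns of $\mathcal X^{-1}$ and $\mathcal X$. Then

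$$
\mathcal X\mathcal Y=\mathcal Z\quad\text{for}\quad
\mathcal Y=\begin{pmatrix}Y&I\\ J&0\end{pmatrix},\quad\mathcal Z=\begin{pmatrix}I&X\\0&U\end{pmatrix},
$$

and $\mathcal Y$ has full column rank. Set $L=U^TB_c$ and $M=C_cJ$, and apply the congruence $\operatorname{diag}(\mathcal Y,I)$ to (A.1). The first inequality then has (6a) and (6b) as principal submatrices. The others become (6c).

*Part (iii).*

**Step 1** (*Controller matrices*). By (6c), $\left(\begin{smallmatrix}Y&I\\ I&X\end{smallmatrix}\right)\succ0$. With $U=I$ and $J=I-XY$, the matrix $\mathcal Y$ is therefore invertible and $\mathcal X:=\mathcal Z\mathcal Y^{-1}\succ0$. Define the rational matrices

$$
\begin{aligned}
B_c&=L,\qquad C_c=MJ^{-1},\\
A_c&=-\big[A^T+XAY+XBM+LCY+\gamma^{-1}(XB^p+LD^y)(B^p)^T\big]J^{-1}-LDC_c .
\end{aligned}\tag{A.2}
$$

Then $\mathcal Y^T[\operatorname{He}(\mathcal X\mathcal A)+\gamma^{-1}\mathcal X\mathcal B\mathcal B^T\mathcal X]\mathcal Y$ is block-diagonal, and its blocks are the Schur complements of (6b) and (6a). Together with (6c), this proves (A.1).

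**Step 2** (*Realization and scalings*). Realize $u=C_cx_c$ in the first controller channel and $\dot x_c=A_cx_c+B_cy$ in the second, using LFRs that are well-posed for all weights. After adding unused copies and permuting signals within each channel, we obtain (2) with the scheduling function (7).

Let $\Theta_i=\operatorname{diag}(\Delta_i,\Delta_c(\Delta_i))$. By triangularity, the loop $w_e=\Theta_Ez_e$ is well-posed for every weight. Hence (A.1) implies statement (c) of Lemma 2 for each $\varphi_k$. The lemma provides a separate $\mathcal P_k\in\mathbf S(\{\Theta_1,\dots,\Theta_N\})$ satisfying (3).

Since $\Delta_c$ is linear, the convex hull of the $\Theta_i$ is $\{\operatorname{diag}(V,\Delta_c(V)):V\in\mathbf V\}$. It contains $0$, so the right lower block of $\mathcal P_k$ is positive definite. Thus $\mathcal P_k\in\hat{\mathbf P}_F$. ∎

## Appendix B. Proof of Lemma 11

**Step 1** (*Construction of $f$*). Let $\mathsf G$ have generators $g_1,\dots,g_{p-2}$ and relators $\rho_1,\dots,\rho_m$. Introduce two new letters $g_{p-1},g_p$, and put
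$$\hat\omega=[g_p,[g_{p-1},\omega]],\qquad\text{where }[g,h]=ghg^{-1}h^{-1}.$$

Set $a=8pE_1$ and $b=8pE_2-2p$. Let $e_0,\dots,e_{2p}$ be the Lagrange polynomials for the nodes $0,\dots,2p$, evaluated at $a$. Write $e=e_0$ and

$$
h_j=e\,b\,e_{2j-1}\,b\,e_{2j}\,b\,e,\qquad j=1,\dots,p .
$$

For a word $\rho$, obtain $\rho(h)$ by substituting $h_j$ for $g_j$ and $h_j^T$ for $g_j^{-1}$; the empty word gives $e$. Let $f$ be the sum of $r^Tr$ over all $r$ in the list

$$
e^2-e,\quad h_j^Th_j-e,\quad h_jh_j^T-e,\quad\rho_i(h)-e,\quad\hat\omega(h)+e,\quad 1-e-\sum_{i=1}^{2p}e_i\,b\,e\,b\,e_i . \tag{B.1}
$$

**Step 2** (*The case $\omega=1$*). Work modulo the two-sided ideal generated by (B.1). Then $e$ is idempotent, and the $h_j$ are invertible elements of the corner ring with unit $e$. They satisfy the relations of $\mathsf G$. Hence $\omega(h)=e$ and $\hat\omega(h)=e$. The last two relations in (B.1) give $e=0$ and then $1=0$. Thus the ideal contains $1$.

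If a trace annihilates $f$, the Cauchy–Schwarz inequality gives $\tau(grg')=\tau(g'gr)=0$ for every $r$ in (B.1) and all $g,g'$. The trace then vanishes on the ideal, contradicting $\tau(1)=1$.

**Step 3** (*The case $\omega\ne1$*). The element $c=[g_{p-1},\omega]$ has infinite order in the free product $\mathsf G*\langle g_{p-1}\rangle$. Take the direct product with a group $\langle\iota\rangle$ of order two. Let $\hat{\mathsf G}$ be the HNN extension, with stable letter $g_p$, for the automorphism $c\mapsto\iota c$, $\iota\mapsto\iota$ of $\langle c,\iota\rangle\cong\mathbb Z\times\mathbb Z_2$. A group embeds into its HNN extensions (Rotman, 1995, Ch. 11). Hence $\hat\omega=\iota$ is a nontrivial central involution of $\hat{\mathsf G}$.

Let $\pi$ be the left regular representation on the real space $\ell^2(\hat{\mathsf G})$, restricted to the subspace $H_0$ on which $\iota$ acts as $-I$. Let $\xi=(\mathbf 1_{\{1\}}-\mathbf 1_{\{\iota\}})/\sqrt2$. Then $\langle\xi,\pi(g)\xi\rangle$ equals $1$ for $g=1$, equals $-1$ for $g=\iota$, and vanishes otherwise. In particular, it is invariant under conjugation of $g$.

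On $H=H_0^{2p+1}$, take $a=\operatorname{diag}(0,I,\dots,2pI)$. Let $b$ be the symmetric block operator with zero diagonal whose only nonzero blocks above the diagonal are

$$
b_{0,i}=I\quad(1\le i\le2p),\qquad b_{2j-1,2j}=\pi(g_j)\quad(1\le j\le p).
$$

Since $\|b\|\le\sqrt{2p}+1\le2p$, the operators
$$E_1=\frac a{8p},\qquad E_2=\frac{b+2pI}{8p},\qquad E_3=I-E_1-E_2$$
form a weight. At this weight, the $e_i$ are the coordinate projections, and $h_j$ is $\pi(g_j)$ placed in the block $(0,0)$. All polynomials in (B.1) therefore vanish. Consequently,

$$
\tau(g)=\frac1{2p+1}\sum_{i=0}^{2p}\langle\xi,g(E)_{ii}\,\xi\rangle
$$

is a trace on $\mathfrak A$ with $\tau(f)=0$. ∎
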